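# The Largest Class of Block Couplings for ABCD/MABCD, and Stalling of the Monotone Step Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone accelerated block coordinate descent (MABCD) algorithm was analyzed for two blocks, but its objective values are nonincreasing for any number of blocks. This paper asks whether the monotone step widens the range of the underlying ABCD algorithm, and determines that range. Call a quadratic coupling *admissible* if its strictly block triangular part, scaled by its block diagonal, has numerical radius at most $1/2$. For admissible couplings, ABCD, MABCD and their inexact versions have $O(1/k^2)$ complexity, with no factor depending on the number of blocks. Conversely, copies of any other coupling can be added to two-block terms to produce strongly convex problems on which ABCD diverges, and others on which MABCD decreases the objective at every step without approaching its minimum. For both algorithms, the admissible couplings are therefore the largest extension of the two-block theory that is closed under sums and blockwise linear substitutions. We also characterize the couplings that a large proximal term can repair, and the sparsity patterns that guarantee convergence.

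**Keywords:** ABCD algorithm; monotone strategy; multi-block optimization; numerical radius; complexity analysis

**MSC:** 65K05; 90C25; 47A12

## 1. Introduction

Many models in imaging, statistics and conic programming join several nonsmooth blocks through one smooth term. They take the form

$$\min_{w=(w_1,\dots,w_m)\in\mathbb W}\ \theta(w)=h(w)+p(w),\qquad p(w)=\sum_{i=1}^m p_i(w_i),\tag{1}$$

where $\mathbb W=\mathbb W_1\times\dots\times\mathbb W_m$ is a product of finite-dimensional Euclidean spaces, $h$ is convex with a Lipschitz continuous gradient, and each $p_i$ is proper, closed and convex.

The accelerated block coordinate descent (ABCD) algorithm alternates one forward sweep through the blocks with Nesterov's extrapolation. Chambolle and Pock [1] obtained the accelerated rate when $h$ is quadratic and the blocks interact pairwise. Sun, Toh and Yang [2] developed an inexact method for least squares semidefinite programming. Cui, Sun and Toh [3] treated two blocks with a general $h$ and inexact subproblems, and remarked that their proof has no evident extension to three blocks. Recently, Chen, Chen and Song [4] added the two-point comparison of monotone FISTA [5], obtaining the two-block algorithms MABCD and iMABCD.

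Accelerated rates for general multi-block problems have been obtained by changing the method. Examples include random block selection [6], symmetric sweeps with a single nonsmooth block [7], and dual averaging with extrapolated gradients [8]. For linear problems, momentum applied to an iteration with complex eigenvalues was studied in [9]. The three-block counterexample for ADMM [10] shows that direct extensions of two-block methods need care.

MABCD, however, cannot fail in the way that ADMM does, because its selected iterates never leave the initial sublevel set. This suggests a question that, to our knowledge, has not been considered: *does the monotone step enlarge the class of couplings on which ABCD works, and what is that class?* We give the following answers.

- A numerical radius condition, which we call admissibility, gives $O(1/k^2)$ complexity for the exact and inexact algorithms (Theorems 1 and 2). It covers the settings of [1,3,4] and holds for couplings that are not pairwise.
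- No larger class closed under sums and blockwise linear substitutions guarantees even convergence, with or without the monotone step (Theorem 3 and Corollary 1).
- For a fixed coupling, a large proximal term restores the rate exactly when the triangular part is symmetric on the kernel (Theorem 4). In particular, MABCD can stall on a strongly convex three-block problem in $\mathbb R^4$.
- A sparsity pattern guarantees convergence exactly when it is consistently ordered in the sense of Young [11] (Corollary 2).

Several ingredients come from earlier work. Lemma 1 is a form of Ando's theorem [12], see also [13], and we include a short proof. The telescoping in Theorem 1 follows [3–5]. The idea of testing a system by attaching harmless ones to it comes from converse passivity theorems [14]. Building a function around a rotating orbit was used for the heavy-ball method in [15].

Section 2 analyzes the exact algorithms, and Section 3 the inexact ones. Section 4 proves the converse results. Section 5 concludes the paper.

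### Notation Overview

Table 1 lists the main symbols. We write $\|w\|_{\mathcal A}^2=\langle w,\mathcal Aw\rangle$, extend real operators to complex vectors when needed, and identify $\mathbb C$ with $\mathbb R^2$.

**Table 1.** Operators and iterates.

| Symbol | Description |
|---|---|
| $\mathcal Q$, $\hat{\mathcal Q}=\mathcal Q+\mathcal D$ | Lower and upper curvature bounds of $h$ (Assumption 1). |
| $\mathcal B$, $\mathcal U$ | Block diagonal and strictly upper block triangular parts of $\mathcal Q=\mathcal B+\mathcal U+\mathcal U^*$. |
| $\hat{\mathcal B}$, $\mathcal M$ | $\hat{\mathcal B}=\mathcal B+\mathcal D$ and $\mathcal M=\hat{\mathcal B}+\mathcal U^*=\hat{\mathcal Q}-\mathcal U$. |
| $\mathcal Q(s)$ | $\mathcal B+s\,\mathcal U+\bar s\,\mathcal U^*$, for $s$ on the unit circle. |
| $\mathcal H$ | $\mathcal D+\mathcal X$, with $\mathcal X$ from Lemma 1. |
| $w^k$, $\tilde z^k$, $\tilde w^k$ | Extrapolated point, output of the sweep, and selected point. |

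## 2. Multi-Block Monotone ABCD

We use the $m$-block form of the assumption in [3,4].

**Assumption 1.** *There are self-adjoint operators $\mathcal Q\succeq0$ and $\mathcal D=\mathrm{Diag}(\mathcal D_1,\dots,\mathcal D_m)\succeq0$ such that $\hat{\mathcal B}\succ0$ and, for all $w,\bar w\in\mathbb W$,*

$$\tfrac12\|w-\bar w\|_{\mathcal Q}^2\le h(w)-h(\bar w)-\langle\nabla h(\bar w),w-\bar w\rangle\le\tfrac12\|w-\bar w\|_{\hat{\mathcal Q}}^2.\tag{2}$$

Set $\hat h(w;\bar w)=h(\bar w)+\langle\nabla h(\bar w),w-\bar w\rangle+\frac12\|w-\bar w\|^2_{\hat{\mathcal Q}}$.

---

**Algorithm 1** ABCD/MABCD for problem (1)

1. Choose $w^1=\tilde w^0\in\operatorname{dom}p$ and $t_1=1$. For $k\ge1$, repeat Steps 2–4.
2. Sweep: for $i=1,\dots,m$,
$$\tilde z_i^k=\arg\min_{x\in\mathbb W_i}\big\{p_i(x)+\hat h(\tilde z^k_{<i},x,w^k_{>i};w^k)+\langle\delta_i^k,x\rangle\big\}.$$
3. Selection: ABCD takes $\tilde w^k=\tilde z^k$. MABCD takes $\tilde w^k\in\arg\min\{\theta(w):w\in\{\tilde z^k,\tilde w^{k-1}\}\}$.
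4. Extrapolation: $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and
$$w^{k+1}=\tilde w^k+\frac{t_k-1}{t_{k+1}}(\tilde w^k-\tilde w^{k-1})+\frac{t_k}{t_{k+1}}(\tilde z^k-\tilde w^k).$$

---

The algorithms are called exact if $\delta^k=0$ for all $k$. The optimality conditions of Step 2 read

$$0\in\partial p(\tilde z^k)+\nabla h(w^k)+\mathcal M(\tilde z^k-w^k)+\delta^k.\tag{3}$$

With $t_0=0$, the parameters satisfy the standard relations

$$t_k^2-t_k=t_{k-1}^2,\qquad \tfrac{k+1}2\le t_k\le k,\qquad t_{k+1}-t_k=\tfrac12+O(1/k).\tag{4}$$

**Definition 1.** A *coupling* is a self-adjoint positive semidefinite operator on an ordered product of Euclidean spaces. A coupling $\mathcal Q$ is *admissible* if $\mathcal Q(s)\succeq0$ for every complex $s$ with $|s|=1$.

When $\mathcal B\succ0$, this says that the numerical radius of $\mathcal B^{-1/2}\mathcal U\mathcal B^{-1/2}$ is at most $1/2$. The first lemma turns the condition into a linear matrix inequality. For a self-adjoint $\mathcal Y$, put

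$$\Sigma_{\mathcal Y}(a,b)=\langle a,(\mathcal B-\mathcal Y)a\rangle+2\langle a,\mathcal Ub\rangle+\langle b,\mathcal Yb\rangle .$$

**Lemma 1** ([12,13]). *A coupling is admissible if and only if $\Sigma_{\mathcal Y}\ge0$ for some $\mathcal Y$. In that case there is a least such operator $\mathcal X$. It satisfies $0\preceq\mathcal X\preceq\mathcal B$ and is the limit of $\mathcal X_0=0$, $\mathcal X_{n+1}=\mathcal U^*(\mathcal B-\mathcal X_n)^\dagger\mathcal U$.*

**Proof.** The Hermitian extension of $\Sigma_{\mathcal Y}$ takes the value $x^*\mathcal Q(s)x$ at $(x,sx)$. Hence $\Sigma_{\mathcal Y}\ge0$ implies admissibility.

Conversely, let $\mathcal Q$ be admissible. Integrating $x(s)^*\mathcal Q(s)x(s)\ge0$ over the circle, with $x(s)=\sum_{j=0}^ns^ja_j$, gives

$$\varphi_n(a_0):=\sup_{a_1,\dots,a_n}\Big\{-\sum_{j=1}^n\big(\|a_j\|_{\mathcal B}^2+2\langle a_j,\mathcal Ua_{j-1}\rangle\big)\Big\}\le\|a_0\|_{\mathcal B}^2 .$$

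Taking the last variable to be zero shows that $0=\varphi_0\le\varphi_1\le\cdots$. Moreover,

$$\varphi_{n+1}(b)=\sup_a\big\{\varphi_n(a)-\|a\|_{\mathcal B}^2-2\langle a,\mathcal Ub\rangle\big\}.\tag{5}$$

These suprema are finite, so induction gives $\varphi_n=\|\cdot\|^2_{\mathcal X_n}$. Thus $\mathcal X_n$ increases to some $\mathcal X\preceq\mathcal B$, and (5) yields $\Sigma_{\mathcal X}\ge0$ in the limit. If $\Sigma_{\mathcal Y}\ge0$, then $\mathcal Y\succeq0=\mathcal X_0$, and (5) shows that $\mathcal X_n\preceq\mathcal Y$ implies $\mathcal X_{n+1}\preceq\mathcal Y$. ∎

For an admissible coupling, we write $\Sigma=\Sigma_{\mathcal X}$ and $\mathcal H=\mathcal D+\mathcal X$, so that $0\preceq\mathcal H\preceq\hat{\mathcal B}$. The next lemma describes one sweep.

**Lemma 2.** *Let Assumption 1 hold with $\mathcal Q$ admissible. For $w\in\operatorname{dom}p$, put $a=\tilde z^k-w$ and $b=w^k-w$. Then*

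$$2[\theta(\tilde z^k)-\theta(w)]\le\|b\|_{\mathcal H}^2-\|a\|_{\mathcal H}^2-\Sigma(a,b)-2\langle\delta^k,a\rangle.\tag{6}$$

**Proof.** By (3) and (2), respectively,

$$\begin{aligned}p(\tilde z^k)-p(w)&\le-\langle\nabla h(w^k)+(\hat{\mathcal Q}-\mathcal U)(a-b)+\delta^k,a\rangle,\\ h(\tilde z^k)-h(w)&\le\langle\nabla h(w^k),a\rangle+\tfrac12\|a-b\|^2_{\hat{\mathcal Q}}-\tfrac12\|b\|^2_{\mathcal Q}.\end{aligned}$$

Since $\|a\|_{\hat{\mathcal Q}}^2-2\langle a,\mathcal Ua\rangle=\|a\|^2_{\hat{\mathcal B}}$, twice the sum of the right-hand sides equals

$$\|b\|_{\mathcal D}^2-\|a\|_{\hat{\mathcal B}}^2-2\langle a,\mathcal Ub\rangle-2\langle\delta^k,a\rangle .$$

This is the right-hand side of (6). ∎

**Theorem 1.** *Let Assumption 1 hold with $\mathcal Q$ admissible, and let $w^*$ solve (1). Then exact ABCD and exact MABCD satisfy*

$$\theta(\tilde w^k)-\theta(w^*)\le\frac{2\|\tilde w^0-w^*\|_{\mathcal H}^2}{(k+1)^2},\qquad k\ge1 .$$

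**Proof.** Define $y^0=\tilde w^0-w^*$ and $y^k=t_k\tilde z^k-(t_k-1)\tilde w^{k-1}-w^*$ for $k\ge1$. Let

$$V_k=2t_k^2[\theta(\tilde w^k)-\theta(w^*)]+\|y^k\|^2_{\mathcal H}.$$

Take $w=(1-1/t_k)\tilde w^{k-1}+w^*/t_k$ in Lemma 2. Then $t_ka=y^k$, and Steps 1 and 4 give $t_kb=y^{k-1}$. Convexity and (4) give

$$t_k^2[\theta(w)-\theta(w^*)]\le t_{k-1}^2[\theta(\tilde w^{k-1})-\theta(w^*)].$$

Both selection rules ensure $\theta(\tilde w^k)\le\theta(\tilde z^k)$. Multiplying (6) by $t_k^2$, we obtain, for arbitrary errors,

$$V_k+\Sigma(y^k,y^{k-1})\le V_{k-1}-2t_k\langle\delta^k,y^k\rangle.\tag{7}$$

In the exact case $V_k\le V_0$, and $t_k\ge(k+1)/2$ completes the proof. ∎

**Remark 1.** Let $\mathcal D=0$. For linear $p$, both estimates in the proof of Lemma 2 are equalities, and every pair $(a,b)$ arises from some such $p$. Hence the inequality $2[\theta(\tilde z^k)-\theta(w)]\le\|b\|_{\mathcal Y}^2-\|a\|_{\mathcal Y}^2$, on which [3,4] rest, holds for all exact sweeps and all $p$ if and only if $\Sigma_{\mathcal Y}\ge0$. Admissibility is thus necessary for that inequality, and $\mathcal X$ is its best metric.

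We now describe the admissible class. A *copy* of $\mathcal Q$ is a coupling on a product $\mathbb V_1\times\dots\times\mathbb V_N$ with quadratic form

$$v\mapsto\|(A_1v_{n_1},\dots,A_mv_{n_m})\|_{\mathcal Q}^2,\qquad n_1<\dots<n_m,$$

where the maps $A_i:\mathbb V_{n_i}\to\mathbb W_i$ are linear. A class of couplings is *closed* if it contains all copies of its members and all sums of members acting on the same product. These are the operations by which a large model is assembled from small terms. The pairwise couplings are the sums of copies of two-block couplings.

A coupling is *supported* on a graph with vertices $1,\dots,m$ if $\mathcal Q_{ij}=0$ whenever $i\ne j$ are not adjacent. The graph is *consistently ordered* [11] if there are integers $l_1,\dots,l_m$ with $l_j=l_i+1$ for each edge $\{i,j\}$ with $i<j$.

**Lemma 3.** *The admissible couplings form a closed class. It contains every coupling supported on a consistently ordered graph, and hence all two-block and all pairwise couplings.*

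**Proof.** The map $\mathcal Q\mapsto\mathcal Q(s)$ is linear, and it commutes with taking copies because the $n_i$ increase. This proves closedness. On a consistently ordered graph, $\mathcal Q(s)=\Delta^*\mathcal Q\Delta\succeq0$ with $\Delta=\mathrm{Diag}(s^{l_1}I,\dots,s^{l_m}I)$. ∎

**Example 1.** For $m=2$, Lemma 1 gives $\mathcal H=\mathrm{Diag}(\mathcal D_1,\mathcal D_2+\mathcal Q_{12}^*\mathcal Q_{11}^\dagger\mathcal Q_{12})$. This is no larger than the operator $\mathrm{Diag}(\mathcal D_1,\mathcal D_2+\mathcal Q_{22})$ of [3,4].

**Example 2.** Take $m\ge10$ scalar blocks and the symmetric Toeplitz matrix $\mathcal Q$ with first row $(16,-3,-6,1,0,\dots,0)$. On the unit circle,

$$|3+6z-z^2|^2=64-12(1-\operatorname{Re}z)^2 .$$

Hence $\|\mathcal U\|\le8$, and $\mathcal Q$ is admissible. Its entries sum to $24$, so its least eigenvalue is at most $24/m$. Every pairwise coupling satisfies $\sum_{i\ne j}|\mathcal Q_{ij}|\le\sum_i\mathcal Q_{ii}$, whereas here $20m-36>16m$. Thus the admissible class contains ill-conditioned couplings that are not pairwise.

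## 3. Inexact Multi-Block Monotone ABCD

The operator $\mathcal H$ may be singular, so $V_k$ alone does not control the error term in (7). The slack term $\Sigma$ supplies the missing directions. The resulting bound has the form obtained in [16] for the accelerated proximal gradient method.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\|\hat{\mathcal B}^{-1/2}\delta^k\|\le\varepsilon_k$. Then both versions of Algorithm 1 satisfy*

$$\theta(\tilde w^k)-\theta(w^*)\le\frac{2}{(k+1)^2}\Big(\|\tilde w^0-w^*\|_{\mathcal H}+2\sum_{i=1}^kt_i\varepsilon_i\Big)^2 .$$

*In particular, $\sum_i i\varepsilon_i<\infty$ gives $O(1/k^2)$ complexity.*

**Proof.** Write $\Sigma_k=\Sigma(y^k,y^{k-1})$ and $W_k=V_k+\Sigma_k$. Since $\Sigma^{1/2}$ is a seminorm,

$$\|y^k\|_{\mathcal B-\mathcal X}=\Sigma(y^k,0)^{1/2}\le\Sigma_k^{1/2}+\|y^{k-1}\|_{\mathcal X}.$$

Using $\hat{\mathcal B}=\mathcal H+(\mathcal B-\mathcal X)$ and the triangle inequality in $\mathbb R^2$, we get

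$$\|y^k\|_{\hat{\mathcal B}}\le\big(\|y^k\|_{\mathcal H}^2+\Sigma_k\big)^{1/2}+\|y^{k-1}\|_{\mathcal X}\le\sqrt{W_k}+\sqrt{V_{k-1}} .$$

Now (7) gives $W_k-V_{k-1}\le2t_k\varepsilon_k(\sqrt{W_k}+\sqrt{V_{k-1}})$. Therefore $\sqrt{V_k}\le\sqrt{W_k}\le\sqrt{V_{k-1}}+2t_k\varepsilon_k$, and summation proves the bound. ∎

**Remark 2.** The case $m=2$ implies Theorem 2 of [4]. The proof given there uses $\|\hat z^k-\tilde w^k\|_{\mathcal H}\le\|\hat z^k-\tilde z^k\|_{\mathcal H}$, where $\hat z^k$ is the exact sweep. That inequality need not hold at a rejected step, since its right-hand side vanishes when $\delta^k=0$. The argument above does not use it.

## 4. Non-Admissible Couplings

Throughout this section the algorithms are exact. An unstable linear iteration is not enough to defeat MABCD, since the selection step would reject the growth. We need an orbit along which the objective decreases forever without reaching its minimum. We first build one in the plane and then embed it in block problems.

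### 4.1. A Stalling Orbit

Let $\beta_k=(t_k-1)/t_{k+1}$. Given complex numbers $\lambda_k$, consider

$$\zeta_0=\eta_1=1,\qquad\zeta_k=\lambda_k\eta_k,\qquad\eta_{k+1}=\zeta_k+\beta_k(\zeta_k-\zeta_{k-1}).\tag{8}$$

For nonreal $r$ with $|r|\ge1$, put $\lambda(r)=r^2/(2r-1)$.

We use Poincaré's theorem [17, Section 8.2]. It concerns a linear recurrence whose coefficients converge and whose limiting characteristic roots have distinct moduli. It states that, for any solution that is not eventually zero, the ratio of consecutive terms converges to one of these roots.

**Lemma 4.** *If $\lambda_k=\lambda(r)$ for all $k$, then $\zeta_k\ne0$ for all $k$ and $\zeta_k/\zeta_{k-1}\to r$.*

**Proof.** Write $\lambda=\lambda(r)$. The limiting characteristic polynomial $z^2-2\lambda z+\lambda$ has roots $r$ and $r/(2r-1)$, and the second has smaller modulus. In particular they are not conjugate, so $\lambda$ is not real.

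Choose $\ell$ with $\ell^2=\lambda$ and $\operatorname{Im}\ell>0$. The numbers $q_k=\zeta_k/(\ell\zeta_{k-1})$ satisfy

$$q_1=\ell,\qquad q_{k+1}=(1+\beta_k)\ell-\beta_k/q_k .$$

By induction $\operatorname{Im}q_k\ge\operatorname{Im}\ell$, so no $\zeta_k$ vanishes. By Poincaré's theorem, $q_k\to q$ with $q+1/q=2\ell$ and $\operatorname{Im}q>0$. Since $2\operatorname{Im}\ell=(1-|q|^{-2})\operatorname{Im}q$, we have $|q|>1$. The two roots are $\ell q$ and $\ell/q$, so $\ell q=r$. ∎

For $|r|=1$ this orbit tends to zero slowly. The next lemma stops the decay by a small nonlinearity.

**Lemma 5.** *Let $|r|=1$, $r^6\ne1$, $\mu=1-\lambda(r)$ and $0<\gamma<1$. There is a function $g:[0,\infty)\to\mathbb R$, with $g(0)=0$ and all difference quotients in $[1-\gamma,1+\gamma]$, that has the following property. The recursion (8) with*

$$\lambda_k=1-\mu\,g(|\eta_k|)/|\eta_k|$$

*is well defined, and $|\zeta_k|$ is eventually strictly decreasing with a positive limit.*

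**Proof.** *Step 1: the frozen recursion.* For real $\sigma,\beta$, let $f_{\sigma,\beta}(z)=(1-\sigma\mu)(1+\beta-\beta/z)$. Then $f_{1,1}(r)=r$, and $f_{1,1}'(r)=1/(2r-1)$ has modulus less than one. Hence there are a closed disc $\mathbb D\not\ni0$ centered at $r$, a number $\kappa<1$, and a compact convex neighborhood $\mathcal N$ of $(1,1)$ such that $f_{\sigma,\beta}$ is a $\kappa$-contraction of $\mathbb D$ into itself for $(\sigma,\beta)\in\mathcal N$.

The fixed point $\hat r(\sigma,\beta)$ is smooth. Implicit differentiation at $(1,1)$ gives $\partial_\beta\hat r=r/2$ and $\partial_\sigma\hat r=(r-1)(2r-1)/(2r)$. At that point, therefore,

$$\partial_\beta\log|\hat r|=\tfrac12,\qquad c:=\partial_\sigma\log|\hat r|=\tfrac12(1-\operatorname{Re}r)(1-2\operatorname{Re}r)\ne0 .\tag{9}$$

*Step 2: the orbit.* For a large integer $K$, define

$$e_k=\frac3{4t_k}\min\big\{1,\sqrt{t_K/t_k}\big\},\qquad\sigma_k=1+\frac1c\Big(\frac3{4t_k}-e_k\Big),$$

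and run (8) with $\lambda_k=1-\sigma_k\mu$. Note that $\sigma_k=1$ for $k\le K$. In the rest of the proof, all implied constants are independent of $k$ and $K$. By (4),

$$\beta_{k-1}=1-\frac3{2t_k}+O(k^{-2}),\quad\sigma_k=1+O(k^{-1}),\quad|\sigma_{k+1}-\sigma_k|+|\beta_k-\beta_{k-1}|=O(k^{-2}).\tag{10}$$

The ratios $r_k=\zeta_k/\zeta_{k-1}$ satisfy $r_k=f_{\sigma_k,\beta_{k-1}}(r_{k-1})$. By Lemma 4 and (10), there is a $k_0$ such that, for every $K\ge k_0$, we have $r_{k_0}\in\mathbb D$ and $(\sigma_k,\beta_{k-1})\in\mathcal N$ for all $k\ge k_0$. The ratios then remain in $\mathbb D$.

The distances $d_k=|r_k-\hat r(\sigma_k,\beta_{k-1})|$ satisfy $d_{k+1}\le\kappa d_k+O(k^{-2})$, so $d_k=O(k^{-2})$. By (9) and (10),

$$\log|r_k|=\tfrac12(\beta_{k-1}-1)+c(\sigma_k-1)+O(k^{-2})=-e_k+O(k^{-2}).$$

For $\rho_k=|\eta_k|=|\zeta_k/\lambda_k|$, it follows that also $\log(\rho_k/\rho_{k-1})=-e_k+O(k^{-2})$.

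Since $k^2e_k\ge\frac34\min\{t_k,t_K\}$, there is a fixed $k_1$ such that both logarithms lie in $[-2e_k,-e_k/2]$ whenever $k,K\ge k_1$. For each $K$ we have $\sum_ke_k<\infty$. Thus $|\zeta_k|$ and $\rho_k$ decrease strictly from index $k_1$ on, and both have positive limits. Write $\rho_\infty=\lim\rho_k$.

The positive numbers $\rho_1,\dots,\rho_{k_1}$ do not depend on $K$. On the other hand, $\rho_K\to0$ as $K\to\infty$, because $\sum_k1/t_k=\infty$. Hence, for large $K$,

$$\rho_k\ge\rho_K\qquad\text{for all }k\le K.\tag{11}$$

*Step 3: interpolation.* Set $g(\rho)=\rho$ outside $(\rho_\infty,\rho_K)$. Set $g(\rho_k)=\sigma_k\rho_k$ for $k\ge K$, and interpolate linearly between these points. The function is continuous, since $\sigma_K=1$ and $\sigma_k\to1$. For $k>K$, its slope on $[\rho_k,\rho_{k-1}]$ is

$$\sigma_{k-1}+\frac{\sigma_{k-1}-\sigma_k}{\rho_{k-1}/\rho_k-1}=1+O\Big(\frac1K\Big)+O\Big(\frac1{k^2e_k}\Big)=1+O\Big(\frac1K\Big).$$

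For large $K$, all slopes lie in $[1-\gamma,1+\gamma]$. By (11), $g(\rho_k)/\rho_k=\sigma_k$ holds for every $k\ge1$. So $g$ generates the orbit of Step 2. ∎

We say that MABCD *stalls* if it accepts every candidate, decreases $\theta$ strictly at every step, and $\lim_k\theta(\tilde w^k)>\min\theta$.

To handle the first finitely many steps, we *pad* the problem. This means appending to the last block one scalar variable on which $h$ does not depend, extending $\mathcal Q$ by zero, and extending $\mathcal D$ by any positive number. The padded coupling is a copy of $\mathcal Q$ and is supported on the same graphs.

**Lemma 6.** *Let $r,\mu,\gamma$ be as in Lemma 5, and let $\mathcal Q,\mathcal D$ be operators as in Assumption 1. Suppose that a self-adjoint $\mathcal G$ and a real-linear map $E:\mathbb C\to\mathbb W$ satisfy, with $F=\mathcal GE$ and $\mathcal G_\pm=\mathcal G\pm\gamma FF^*$,*

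$$E^*F=I,\qquad\mathcal ME(\mu\zeta)=F\zeta\quad(\zeta\in\mathbb C),\qquad\mathcal Q\preceq\mathcal G_-\preceq\mathcal G_+\preceq\hat{\mathcal Q}.\tag{12}$$

*Then MABCD stalls, from some starting point, on a padded problem whose smooth term satisfies (2) with the tighter bounds $\mathcal G_-$ and $\mathcal G_+$. If $\mathcal G\succ0$, this problem is strongly convex.*

**Proof.** With $g$ from Lemma 5, define

$$h(w)=\tfrac12\|w\|_{\mathcal G}^2+\psi(F^*w),\qquad\psi(\zeta)=\int_0^{|\zeta|}(g(\rho)-\rho)\,d\rho .$$

Both functions $\frac\gamma2|\zeta|^2\pm\psi(\zeta)$ are convex and nondecreasing in $|\zeta|$, hence convex in $\zeta$. This gives the curvature bounds $\mathcal G_\pm$, and $\min h=h(0)=0$. Since $\mathcal G^{1/2}E$ is an isometry, $FF^*\preceq\mathcal G$. Therefore $\mathcal G_-\succeq(1-\gamma)\mathcal G$.

For $\eta\neq0$ and $\sigma=g(|\eta|)/|\eta|$, (12) gives $\nabla h(E\eta)=\sigma F\eta=\mathcal ME(\sigma\mu\eta)$. By (3), the sweep with $p=0$ maps $E\eta$ to $E((1-\sigma\mu)\eta)$. So ABCD started at $E1$ generates the points $E\zeta_k$ of Lemma 5. Their values

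$$h(E\zeta_k)=\int_0^{|\zeta_k|}g(\rho)\,d\rho$$

decrease strictly from some index $k_1$ on, and have a positive limit.

Now pad with a variable $\xi$, let $d>0$ be its entry in $\mathcal D$, and take $p=\frac{\nu d}2\xi^2$ for $\xi\ge0$ and $p=+\infty$ otherwise. ABCD updates $\xi$ independently of the other variables:

$$\xi_1=\frac{\xi_0}{1+\nu},\qquad\xi_{k+1}=\frac{\max\{0,\ \xi_k+\beta_k(\xi_k-\xi_{k-1})\}}{1+\nu}.$$

By induction, $0\le\xi_k\le\xi_{k-1}/(1+\nu)$. The sequence is constant when $\nu=0$. By continuity, we can fix $\nu>0$ so that $\xi_0=1$ gives $\xi_{k_1}>0$.

The sequence is positively homogeneous in $\xi_0$. For large $\xi_0$, the decrease of $p$ therefore exceeds any increase of $h$ in each of the first $k_1$ steps. Then $\theta$ decreases strictly along the entire ABCD orbit, so MABCD generates the same orbit. Its limiting value is positive, while $\min\theta=0$. ∎

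### 4.2. Maximality of the Admissible Class

We can now prove the main result.

**Theorem 3.** *Let $\mathcal Q$ be a non-admissible coupling. There are couplings $\mathcal P$ and $\mathcal P'$, each the sum of a pairwise coupling and finitely many copies of $\mathcal Q$, with the following properties.*

*(a) MABCD stalls on a strongly convex problem satisfying Assumption 1 with coupling $\mathcal P$.*

*(b) $\mathcal P'\succ0$, and ABCD with $\mathcal D=0$, applied to $\frac12\|w\|^2_{\mathcal P'}$, diverges geometrically from some starting point.*

**Proof.** Choose a complex vector $x$ and $|s|=1$ with $x^*\mathcal Q(s)x<0$. By continuity we may assume $s^6\ne1$. Put

$$q_{ij}=x_i^*\mathcal Q_{ij}x_j,\qquad d=\sum_iq_{ii},\qquad u=\sum_{i<j}q_{ij},\qquad\Lambda=2s-s^2 .$$

Then

$$d+2\operatorname{Re}(su)<0,\qquad1<|\Lambda|\le3 .\tag{13}$$

For $N\ge m$, regard Hermitian $N\times N$ matrices as self-adjoint operators on $(\mathbb R^2)^N$. Let $\mathcal K_N$ be the convex cone generated by two kinds of matrices:

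- positive semidefinite matrices supported on two indices;
- the matrix $(q_{ij})$ placed on indices $n_1<\dots<n_m$.

A generator of the second kind is a sum of two copies of $\mathcal Q$, because

$$\sum_{i,j}\bar v_{n_i}q_{ij}v_{n_j}=\big\|\big(\operatorname{Re}(v_{n_i}x_i)\big)_i\big\|_{\mathcal Q}^2+\big\|\big(\operatorname{Im}(v_{n_i}x_i)\big)_i\big\|_{\mathcal Q}^2 .$$

For $P\in\mathcal K_N$, with diagonal part $B_P$ and strictly upper triangular part $U_P$, define

$$\Gamma(P)=(B_P+U_P^*+\Lambda U_P)\mathbf 1,\qquad\mathbf 1=(1,\dots,1)^\top .$$

*Step 1: $\Gamma(\mathcal K_N)=\mathbb C^N$ for some $N$.* Suppose not. Then each convex cone $\Gamma(\mathcal K_N)$ lies in a half-space. So for every $N$ there is a nonzero $(Z_1,\dots,Z_N)\in\mathbb C^N$ with

$$\operatorname{Re}\sum_nZ_n\Gamma(P)_n\ge0\qquad\text{for all }P\in\mathcal K_N.\tag{14}$$

Test (14) with the matrix on indices $i<j$ that has diagonal entries $a^2,b^2$ and an $(i,j)$ entry of modulus $ab$. Choosing the phase of that entry gives

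$$a^2\operatorname{Re}Z_i+b^2\operatorname{Re}Z_j\ge ab\,|\Lambda Z_i+\bar Z_j|\qquad(a,b\ge0).$$

Hence $\operatorname{Re}Z_n\ge0$ for all $n$, and

$$|\Lambda Z_i+\bar Z_j|\le2\sqrt{\operatorname{Re}Z_i\operatorname{Re}Z_j}\qquad(i<j).\tag{15}$$

If $Z_1=0$, then (15) forces every $Z_j$ to vanish. We may therefore normalize $|Z_1|=1$. Then (15) gives $\big||\Lambda|-|Z_j|\big|\le2\sqrt{|Z_j|}$ for $j>1$, so $1/9\le|Z_j|\le9$.

This annulus does not depend on $N$. By the pigeonhole principle, as $N\to\infty$ we can select $m$ entries whose mutual distances tend to zero. Along a subsequence, they converge to a common limit $Z\ne0$. Apply (15) to two of these indices, and apply (14) to $(q_{ij})$ placed on all of them. In the limit,

$$|\Lambda Z+\bar Z|\le2\operatorname{Re}Z,\qquad\operatorname{Re}\big[Z(d+\bar u+\Lambda u)\big]\ge0 .\tag{16}$$

Since $|\Lambda|>1$, the first inequality gives $\operatorname{Re}Z>0$. Furthermore,

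$$\bar s(\Lambda Z+\bar Z)=2Z-(sZ-\overline{sZ})$$

has real part $2\operatorname{Re}Z$. The first inequality in (16) therefore forces $\Lambda Z+\bar Z=2s\operatorname{Re}Z$. Consequently,

$$\operatorname{Re}\big[Z(d+\bar u+\Lambda u)\big]=d\operatorname{Re}Z+\operatorname{Re}\big[u(\Lambda Z+\bar Z)\big]=(\operatorname{Re}Z)\big(d+2\operatorname{Re}(su)\big)<0$$

by (13). This contradicts (16). Fix $N$ with $\Gamma(\mathcal K_N)=\mathbb C^N$.

*Step 2: proof of (a).* Let $r=\bar s$, so that $\lambda(r)=1/\Lambda$ and $\mu=1-1/\Lambda$. Choose $P\in\mathcal K_N$ with $\Gamma(P)=(\Lambda-2)\mathbf 1$. Use the coupling $P$ with $\mathcal D=2I$, and set $\mathcal G=P+I$. Then $\mathcal M=B_P+U_P^*+2I$, and

$$(\mathcal G-\mu\mathcal M)\mathbf 1=\Lambda^{-1}\big(\Gamma(P)+(2-\Lambda)\mathbf 1\big)=0 .$$

Thus $E\zeta=\zeta\mathbf 1/\|\mathbf 1\|_{\mathcal G}$ satisfies the two identities in (12). The inequalities in (12) hold for small $\gamma$, since $P\prec\mathcal G\prec P+2I$. Lemma 6 gives (a), with $\mathcal P$ the padded version of $P$.

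*Step 3: proof of (b).* Choose finitely many members of $\mathcal K_N$ whose images under $\Gamma$ contain $0$ in the interior of their convex hull. This property persists if $\Lambda$ is replaced by $\Lambda'=1/\lambda(r')$, where $r'=(1+\epsilon)r$ and $\epsilon>0$ is small. Hence some $P\in\mathcal K_N$ satisfies

$$(B_P+U_P^*+\Lambda'U_P)\mathbf 1=-\mathbf 1 .$$

For $\mathcal P'=P+I$, the sweep is $w\mapsto-(B_P+I+U_P^*)^{-1}U_Pw$, which maps $\eta\mathbf 1$ to $\lambda(r')\eta\mathbf 1$. By Lemma 4, ABCD started at $\mathbf 1$ generates $\zeta_k\mathbf 1$ with $|\zeta_k/\zeta_{k-1}|\to1+\epsilon$. ∎

**Corollary 1.** *Let $\mathscr C$ be a closed class containing all two-block couplings. Consider all solvable problems satisfying Assumption 1 with $\mathcal Q\in\mathscr C$, and all starting points. The following are equivalent.*

*(i) Every member of $\mathscr C$ is admissible.*

*(ii) ABCD and MABCD always have $O(1/k^2)$ complexity.*

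*(iii) The values of MABCD converge to $\min\theta$ whenever $\theta$ is strongly convex.*

*(iv) The iterates of ABCD are bounded whenever $\theta$ is strongly convex.*

*The admissible couplings form the largest class $\mathscr C$ with these properties.*

**Proof.** Theorem 1 shows that (i) implies (ii), and (ii) implies (iii) and (iv). If (i) fails, then $\mathscr C$ contains the couplings of Theorem 3, so (iii) and (iv) fail. The last assertion follows from Lemma 3. ∎

### 4.3. Proximal Terms and Sparsity Patterns

Theorem 3 concerns classes, and does not say that each non-admissible coupling fails on its own. For a single coupling, there is an exact criterion once shorter steps are allowed. Fix $\mathcal Q$ and $\mathcal D\succ0$, and put $\mathcal S=\mathcal U-\mathcal U^*$. We consider problems satisfying Assumption 1 with $(\mathcal Q,\mathcal D)$, but run Algorithm 1 with $\mathcal D+\tau I$ in place of $\mathcal D$.

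**Theorem 4.** *(a) Suppose that $\langle a,\mathcal Sb\rangle=0$ for all $a,b\in\ker\mathcal Q$. Then there is a $\tau_0$, depending only on $\mathcal Q$, such that for $\tau\ge\tau_0$ and any solution $w^*$, both algorithms satisfy*

$$\theta(\tilde w^k)-\theta(w^*)\le\frac{2\|\tilde w^0-w^*\|^2_{\hat{\mathcal B}+2\tau I}}{(k+1)^2}.$$

*(b) Otherwise, for every sufficiently large $\tau$, MABCD stalls on some padded problem of this kind. The problem can be taken strongly convex if $\dim\ker\mathcal Q=2$.*

**Proof.** (a) The sweep satisfies (3) with $\mathcal M_\tau=\mathcal M+\tau I$ in place of $\mathcal M$. Put $\mathcal U_\tau=\mathcal U-\tau I$ and $\mathcal B_\tau=\mathcal B+2\tau I$. Then

$$\mathcal Q=\mathcal B_\tau+\mathcal U_\tau+\mathcal U_\tau^*,\qquad\mathcal M_\tau=\hat{\mathcal Q}-\mathcal U_\tau .$$

The proofs of Lemmas 1 and 2 and Theorem 1 use these identities and never use triangularity. It therefore suffices to show that

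$$\mathcal B_\tau+s\,\mathcal U_\tau+\bar s\,\mathcal U_\tau^*=\mathcal Q(s)+\tau|1-s|^2I\succeq0\qquad(|s|=1).$$

For a complex vector $x$, let $x'$ be its projection onto the range of $\mathcal Q$. Choose $c>0$ with $x^*\mathcal Qx\ge c\|x'\|^2$ for all $x$. The hypothesis gives $|x^*\mathcal Sx|\le2\|\mathcal S\|\|x\|\|x'\|$. Since

$$\mathcal Q(s)=\mathcal Q-\tfrac12|1-s|^2(\mathcal U+\mathcal U^*)+\mathrm i(\operatorname{Im}s)\mathcal S,$$

we obtain

$$\begin{aligned}x^*\mathcal Q(s)x&\ge c\|x'\|^2-\|\mathcal U\||1-s|^2\|x\|^2-2|1-s|\|\mathcal S\|\|x\|\|x'\|\\&\ge-\big(\|\mathcal U\|+\|\mathcal S\|^2/c\big)|1-s|^2\|x\|^2 .\end{aligned}$$

So $\tau_0=\|\mathcal U\|+\|\mathcal S\|^2/c$ works.

(b) Choose a real-linear isometry $E_0:\mathbb C\to\ker\mathcal Q$ with $E_0^*\mathcal SE_0\ne0$. Let $J$ denote multiplication by $\mathrm i$. Then

$$E_0^*\mathcal M_\tau E_0=A+\varsigma J,$$

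where $A=\tau I+O(1)$ is symmetric and $\varsigma\ne0$ does not depend on $\tau$. For large $\tau$, put $\phi=\varsigma/\sqrt{\det A}$. Then $|\phi|\asymp1/\tau$ and $A^{-1/2}(A+\varsigma J)A^{-1/2}=I+\phi J$.

The equation $\sin\omega/(2-\cos\omega)=\phi$ has a solution $\omega\sim\phi$. Set $r=e^{\mathrm i\omega}$ and $\mu=1-\lambda(r)$. For large $\tau$ we have $r^6\ne1$, and

$$\frac1\mu=\frac{2-\bar r}{|1-r|^2}=\alpha(1+\mathrm i\phi),\qquad\alpha=\frac{2-\cos\omega}{|1-r|^2}\asymp\tau^2 .$$

Define

$$E=\sqrt\alpha\,E_0A^{-1/2},\qquad F\zeta=\mathcal M_\tau E(\mu\zeta),\qquad\mathcal G=\mathcal Q+FF^* .$$

The operator $E^*\mathcal M_\tau E$ is multiplication by $1/\mu$, so $E^*F=I$. Since $\mathcal QE=0$, we also have $\mathcal GE=F$. Finally,

$$\|F\|=O(\tau\cdot\tau^{1/2}\cdot\tau^{-2})=O(\tau^{-1/2}).$$

With $\gamma=1/2$ and $\tau$ large, it follows that $\mathcal Q\preceq\mathcal G_-\preceq\mathcal G_+\preceq\mathcal Q+\mathcal D$. Lemma 6, applied with $\mathcal D+\tau I$, gives the required problem. If $\dim\ker\mathcal Q=2$, then $E$ maps onto $\ker\mathcal Q$, and $F^*E=I$ implies $\mathcal G\succ0$. ∎

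**Example 3.** Let $\|w\|^2_{\mathcal Q}=(w_1+w_2+w_3)^2$ with three scalar blocks. The kernel is spanned by $a=(1,-1,0)$ and $b=(0,1,-1)$, and $\langle a,\mathcal Sb\rangle=1$. Hence, for every sufficiently large proximal term, MABCD stalls on a strongly convex three-block problem in $\mathbb R^4$.

**Corollary 2.** *For a graph on $\{1,\dots,m\}$, the following are equivalent.*

*(i) The graph is consistently ordered.*

*(ii) Every coupling supported on the graph is admissible.*

*(iii) From every starting point, the values of MABCD converge to $\min\theta$ on every strongly convex problem that satisfies Assumption 1 with $\mathcal Q$ supported on the graph.*

**Proof.** Lemma 3 and Theorem 1 show that (i) implies (ii) and that (ii) implies (iii).

Suppose (i) fails. Then there is a cycle $i_1,\dots,i_n,i_{n+1}=i_1$ with $n\ge3$ and

$$\chi:=\sum_{j=1}^n\operatorname{sign}(i_{j+1}-i_j)\ne0 .$$

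Indeed, if all such sums vanished, levels $l_i$ defined along a spanning forest would give a consistent ordering.

Take scalar blocks, write $v_j=w_{i_j}$ for $j\le n$ and $v_{n+1}=-v_1$, and define

$$\|w\|_{\mathcal Q}^2=2\cos\frac\pi n\sum_{j=1}^nv_j^2-2\sum_{j=1}^nv_jv_{j+1}+\sum_{i\notin\{i_1,\dots,i_n\}}w_i^2 .$$

The eigenvalues on the cycle are $2\cos(\pi/n)-2\cos((2l+1)\pi/n)$ for $0\le l<n$. So $\mathcal Q\succeq0$, and its kernel is spanned by the two vectors $a,b$ with cycle coordinates $\cos(j\pi/n)$ and $\sin(j\pi/n)$. Summing over the edges of the cycle gives

$$\langle a,\mathcal Sb\rangle=\sum_{i<i'}\mathcal Q_{ii'}(a_ib_{i'}-a_{i'}b_i)=-\chi\sin\frac\pi n\ne0 .$$

Theorem 4(b) now yields a strongly convex problem on which MABCD stalls. It satisfies Assumption 1 with $\mathcal D+\tau I$, so (iii) fails. ∎

## 5. Conclusions

The two-block theory of ABCD extends to exactly the admissible couplings, among classes closed under sums and blockwise linear substitutions. On this class, the exact and inexact algorithms have $O(1/k^2)$ complexity, in a metric given by a Riccati recursion. The monotone step does not enlarge the class: beyond it, MABCD can accept every candidate and still fail to minimize a strongly convex function. The stalling orbits constructed here start from specially chosen points. Whether stalling can occur on an open set of starting points remains open.

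## References

1. Chambolle, A.; Pock, T. A Remark on Accelerated Block Coordinate Descent for Computing the Proximity Operators of a Sum of Convex Functions. *SMAI J. Comput. Math.* **2015**, *1*, 29–54.
2. Sun, D.; Toh, K.-C.; Yang, L. An Efficient Inexact ABCD Method for Least Squares Semidefinite Programming. *SIAM J. Optim.* **2016**, *26*. https://doi.org/10.1137/15M1021799.
3. Cui, Y.; Sun, D.; Toh, K.-C. Computing the Best Approximation over the Intersection of a Polyhedral Set and the Doubly Nonnegative Cone. *SIAM J. Optim.* **2019**, *29*, 2785–2813.
4. Chen, Z.; Chen, H.; Song, X. $O(1/k^2)$ Complexity of MABCD/iMABCD Algorithm for Two-Block Composite Convex Optimization Problem. MDPI, published 20 July 2026.
5. Beck, A.; Teboulle, M. Fast Gradient-Based Algorithms for Constrained Total Variation Image Denoising and Deblurring Problems. *IEEE Trans. Image Process.* **2009**, *18*, 2419–2434.
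6. Fercoq, O.; Richtárik, P. Accelerated, Parallel, and Proximal Coordinate Descent. *SIAM J. Optim.* **2015**, *25*, 1997–2023.
7. Li, X.; Sun, D.; Toh, K.-C. A Block Symmetric Gauss–Seidel Decomposition Theorem for Convex Composite Quadratic Programming and Its Applications. arXiv:1703.06629, 2017.
8. Lin, C.Y.; Song, C.; Diakonikolas, J. Accelerated Cyclic Coordinate Dual Averaging with Extrapolation for Composite Convex Optimization. arXiv:2303.16279, 2023.
9. Hong, T.; Yavneh, I. On Adapting Nesterov's Scheme to Accelerate Iterative Methods for Linear Problems. *Numer. Linear Algebra Appl.* **2022**, *29*, e2417.
10. Chen, C.; He, B.; Ye, Y.; Yuan, X. The Direct Extension of ADMM for Multi-Block Convex Minimization Problems Is Not Necessarily Convergent. *Math. Program.* **2016**, *155*, 57–79.
11. Young, D. Iterative Methods for Solving Partial Difference Equations of Elliptic Type. *Trans. Am. Math. Soc.* **1954**, *76*, 92–111.
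12. Ando, T. Structure of Operators with Numerical Radius One. *Acta Sci. Math. (Szeged)* **1973**, *34*, 11–15.
13. Engwerda, J.C.; Ran, A.C.M.; Rijkeboer, A.L. Necessary and Sufficient Conditions for the Existence of a Positive Definite Solution of the Matrix Equation $X+A^*X^{-1}A=Q$. *Linear Algebra Appl.* **1993**, *186*, 255–275.
14. Colgate, J.E.; Hogan, N. Robust Control of Dynamically Interacting Systems. *Int. J. Control* **1988**, *48*, 65–88.
15. Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable Non-Accelerations of the Heavy-Ball Method. arXiv:2307.11291, 2023.
16. Schmidt, M.; Le Roux, N.; Bach, F. Convergence Rates of Inexact Proximal-Gradient Methods for Convex Optimization. arXiv:1109.2415, 2011.
17. Elaydi, S. *An Introduction to Difference Equations*, 3rd ed.; Springer: New York, NY, USA, 2005.
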